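\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for input estimation\\
in a L\'evy-driven storage system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nieman, Mandjes and Ravner estimate the L\'evy exponent of a storage system's input from workload observations on a grid, and prove a central limit theorem for input with Blumenthal--Getoor index below $1/4$. We give a short proof of their theorem. Since the workload cannot fall faster than at unit rate, the error caused by the grid can be bounded in terms of the stationary distribution alone, and no small-time analysis of the input is needed. A separate second-moment argument shows that the theorem holds, with the same variance, for every index and every sequence of grid widths tending to zero.
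\end{abstract}

\end{frontmatter}

\section{Introduction}

The operator of a queue or storage system can often read off its content at regular intervals, but cannot see the work arrive. The law of the input then has to be inferred from these readings. If the input is a non-decreasing L\'evy process, as in the M/G/1 queue, this amounts to estimating a L\'evy exponent from a discretely observed reflected process.

The transition law of the workload is awkward over a fixed time step, but has a simple transform over an exponential one. \citet{nmr} therefore draw Poisson probing times, round them to the observation grid, and insert the resulting observations into a moment estimator designed for Poisson probing. Their main theorem says that this estimator is asymptotically normal, provided that the input does not have too many small jumps and the grid is refined at a suitable rate. Most of their proof is spent on the effect of the rounding. This paper shows that one elementary inequality controls that effect.

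\subsection{Approach and main contributions}

Our main contribution is a simpler proof of Theorem 5.1 of \citet{nmr}, given in Section~\ref{s:clt}. We keep their comparison with a martingale built from the unrounded probes, and change the treatment of the rounding error. They estimate this error by following the input over a short time interval. That requires separate arguments for finite and infinite jump intensity, two applications of a small-time tail bound taken from a proof in \citet{bg1961}, and a formula of Tak\'acs for the transient probability of an empty system.

We use none of these. In a stationary system, upward and downward movements balance on average, so it is enough to bound the downward ones. In time $\Delta$ the workload falls by at most $\Delta$, whatever the input does. All that remains is the stationary probability of the interval $(0,\Delta]$, which we bound by Markov's inequality. The original proof also draws on Harris recurrence and PASTA for the denominator of the estimator. For us the ergodicity of the probed chain, which the martingale limit theorem requires anyway, is sufficient.

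Our second contribution, which is not needed for the first, is to remove the restrictions on the small jumps and on the speed at which the grid is refined (Section~\ref{s:general}). This yields the central limit theorem conjectured in Remark 5.2 of \citet{nmr}. Their consistency theorem follows from the same estimate.

\subsection{Related literature}

Statistical inference for queues is surveyed by \citet{ant2021}. Estimation from equidistant observations of the M/G/1 workload was studied by \citet{hp2006}, and recently by \citet{jk2026}, who obtain risk bounds for a different estimator without assuming stability. The use of Poisson probing and martingale limit theory for L\'evy-driven queues is due to \citet{rbm2019}. The estimator studied here, its martingale and its asymptotic variance all come from \citet{nmr}, whose proof is the only earlier one that we know of.

Section~\ref{s:general} uses the fact that a monotone function of a stationary, stochastically monotone Markov process has a non-increasing autocovariance. This goes back to \citet[Theorem 4]{d1968}. We include the short proof, which is the comonotonicity argument of \citet[Theorems 1 and 2]{km2023}. Second-moment bounds for a related discretization error, that of Riemann sums along a stationary Markov process, were obtained by \citet{ac2018} for processes with a normal generator.

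\section{Model}\label{s:model}

We work in the setting of \citet{nmr}. The input $J(\cdot)$ is a subordinator without drift, whose L\'evy measure $\nu$ satisfies the stability condition $\int x\,\nu(\dd x)<1$. Work leaves at unit rate, so the net input and the workload are
\begin{equation}\label{e:V}
X(t)=J(t)-t,\qquad V(t)=X(t)+\max\Big\{V(0),\,-\inf_{0\le s\le t}X(s)\Big\},
\end{equation}
with $V(0)\ge0$ independent of $J(\cdot)$. The process $V(\cdot)$ is Markov and nonnegative. Both $J(t)$ and the maximum in \eqref{e:V} are non-decreasing in $t$, and hence
\begin{equation}\label{e:drain}
V(t)\ge V(s)-(t-s),\qquad 0\le s\le t.
\end{equation}
The function to be estimated is
\begin{equation}\label{e:phi}
\varphi(\alpha)=\log\bbE e^{-\alpha X(1)}=\alpha-\int_{(0,\infty)}(1-e^{-\alpha x})\,\nu(\dd x),\qquad \alpha\ge0.
\end{equation}
It is strictly increasing, with $\varphi'(0)>0$ and $\varphi(\alpha)/\alpha\to1$ as $\alpha\to\infty$. We write $\psi$ for its inverse. The Blumenthal--Getoor index of the input is $\beta=\inf\{b>0:\int_{(0,1)}x^b\,\nu(\dd x)<\infty\}\in[0,1]$.

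We need two classical formulas of queueing theory, which are also the starting point of the original proof; see \citet{dm2015} for both. The first is the Pollaczek--Khintchine formula: the workload has a unique stationary distribution $\pi$, and
\begin{equation}\label{e:PK}
L(\alpha):=\int_{[0,\infty)}e^{-\alpha v}\,\pi(\dd v)=\frac{\alpha\varphi'(0)}{\varphi(\alpha)}\quad(\alpha>0),\qquad \pi(\{0\})=\varphi'(0).
\end{equation}
The second \citep[see also][]{kbm2006} concerns an independent exponential time $T$ with rate $\xi>0$. With the subscript $x$ denoting the initial workload, it states that for $x\ge0$ and $\alpha>0$,
\begin{equation}\label{e:transient}
(\xi-\varphi(\alpha))\,\bbE_xe^{-\alpha V(T)}=\xi e^{-\alpha x}-\alpha\,\frac{\xi}{\psi(\xi)}e^{-\psi(\xi)x}.
\end{equation}
Dividing by $\alpha$ and letting $\alpha\to\infty$ gives
\begin{equation}\label{e:zero}
\bbP_x(V(T)=0)=\frac{\xi}{\psi(\xi)}e^{-\psi(\xi)x}>0.
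\end{equation}

\section{Estimator of the L\'evy exponent}\label{s:estimator}

Let $S_1<S_2<\cdots$ be the points of a Poisson process of rate $\xi$, independent of $V(0)$ and $J(\cdot)$, and put $S_0=0$. For a grid width $\Delta>0$, let $S_i^\Delta$ be the multiple of $\Delta$ nearest to $S_i$. Write $V_i=V(S_i)$ and $V_i^\Delta=V(S_i^\Delta)$. Fix $\alpha>0$ and set
\[
f(v)=e^{-\alpha v},\qquad g(v)=\one\{v=0\}.
\]
In this notation the estimator of \citet{nmr} is
\begin{equation}\label{e:est}
\hat\varphi_n^\Delta(\alpha)=\frac{\xi\big(f(V_n^\Delta)-f(V_0)\big)+\alpha\sum_{i=1}^ng(V_i^\Delta)}{\sum_{i=1}^nf(V_i^\Delta)}.
\end{equation}
(At $\alpha=0$ there is nothing to prove, as the estimator then equals $\varphi(0)=0$.) Both $f$ and $g$ are non-increasing functions from $[0,\infty)$ to $[0,1]$. For any such function $u$ we define the \emph{rounding error}
\[
R_n(u)=\sum_{i=1}^n\big(u(V_i^\Delta)-u(V_i)\big).
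\]

\section{High-frequency central limit theorem}\label{s:clt}

Apart from the theorems of Birkhoff and Slutsky, we use two standard facts about stationary sequences. Convergence in distribution is denoted by $\rightsquigarrow$.
\begin{itemize}
\item[(a)] A stationary Markov chain with kernel $Q$ and marginal law $\pi$ is ergodic if $\pi(A)\in\{0,1\}$ for every Borel set $A$ such that $Q(\cdot,A)=\one_A$ holds $\pi$-a.e.\ \citep[see, e.g.,][Chapter 5]{dmps2018}.
\item[(b)] If $Z_1,Z_2,\ldots$ is a stationary ergodic sequence of square-integrable martingale differences, then $n^{-1/2}\sum_{i=1}^nZ_i\rightsquigarrow\mathcal N(0,\bbE Z_1^2)$ \citep{b1961}.
\end{itemize}

\begin{theorem}\label{t:clt}
Let $V(\cdot)$ be stationary, and let $\Delta=n^{-\gamma}$ with $\gamma(1-\beta)>1/2$. Then
\begin{equation}\label{e:clt}
\sqrt n\,\big(\hat\varphi_n^\Delta(\alpha)-\varphi(\alpha)\big)\rightsquigarrow\mathcal N(0,\sigma^2)
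\end{equation}
as $n\to\infty$, with
\begin{equation}\label{e:var}
\sigma^2=\frac{\varphi(\alpha)^2}{\alpha\varphi'(0)}\Big(\alpha+2\xi\Big(1-\frac{2\varphi(\alpha)}{\varphi(2\alpha)}\Big)+\frac{2\varphi(\alpha)}{\varphi(2\alpha)}\big(\varphi(\alpha)-\varphi(2\alpha)\big)\Big).
\end{equation}
\end{theorem}

\begin{remark}
\citet[Theorem 5.1]{nmr} reach the same conclusion for $\beta<1/4$ and $1/(2-2\sqrt\beta)<\gamma<1$. Their assumptions imply ours, since $\beta\le\sqrt\beta$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:clt}]
We first deduce the theorem from the claim that
\begin{equation}\label{e:claim}
n^{-1/2}R_n(f)\to0\quad\text{and}\quad n^{-1/2}R_n(g)\to0\quad\text{in probability},
\end{equation}
and then prove the claim. Only the second step uses the assumption on $\Delta$ and $\beta$.

\medskip
\noindent\textit{$\circ$~Reduction to the rounding error.}
The sequence $(V_i)$ is a stationary Markov chain with marginal law $\pi$ and kernel $Q(x,\cdot)=\bbP_x(V(T)\in\cdot\,)$. Suppose that $Q(\cdot,A)=\one_A$ holds $\pi$-a.e. Passing to the complement if necessary, we may assume that $0\in A$. Then $Q(\cdot,A)>0$ everywhere by \eqref{e:zero}, so $\pi(A)=1$. By (a), the chain is ergodic.

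Put $h=(\xi-\varphi(\alpha))f+\alpha g$. Formulas \eqref{e:transient} and \eqref{e:zero} say that $Qh=\xi f$. Thus $Z_i=h(V_i)-\xi f(V_{i-1})$ are bounded, stationary and ergodic martingale differences. Using $fg=g^2=g$ and \eqref{e:PK},
\begin{align*}
\bbE Z_1^2&=\int(h^2-\xi^2f^2)\,\dd\pi\\
&=\varphi(\alpha)\big(\varphi(\alpha)-2\xi\big)L(2\alpha)+\alpha\big(\alpha+2\xi-2\varphi(\alpha)\big)\varphi'(0)=L(\alpha)^2\sigma^2.
\end{align*}
Since $\sum_{i=1}^nZ_i=\xi(f(V_n)-f(V_0))+\sum_{i=1}^n(\alpha g-\varphi(\alpha)f)(V_i)$, the definition \eqref{e:est} gives
\[
\sqrt n\,\big(\hat\varphi_n^\Delta(\alpha)-\varphi(\alpha)\big)
=\frac{n^{-1/2}\big[\sum_{i=1}^nZ_i+\alpha R_n(g)-\varphi(\alpha)R_n(f)+\xi\big(f(V_n^\Delta)-f(V_n)\big)\big]}{n^{-1}\big[\sum_{i=1}^nf(V_i)+R_n(f)\big]}.
\]
Given \eqref{e:claim}, the numerator converges in distribution to $\mathcal N(0,L(\alpha)^2\sigma^2)$ by (b), and the denominator converges in probability to $L(\alpha)>0$ by the ergodic theorem. Slutsky's theorem yields \eqref{e:clt}.

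\medskip
\noindent\textit{$\circ$~Bound on the rounding error.}
Let $u:[0,\infty)\to[0,1]$ be non-increasing, and define
\[
\omega_u(\Delta)=\int_{[0,\infty)}\big[u\big((v-\Delta)^+\big)-u(v)\big]\,\pi(\dd v).
\]
Take $0\le s\le t\le s+\Delta$. By \eqref{e:drain}, both $V(s)$ and $V(t)$ are at least $(V(s)-\Delta)^+$, so both $u(V(s))$ and $u(V(t))$ are at most $U=u((V(s)-\Delta)^+)$. As $V(s)$ and $V(t)$ each have law $\pi$,
\begin{equation}\label{e:key}
\bbE\big|u(V(t))-u(V(s))\big|\le\bbE\big[U-u(V(t))\big]+\bbE\big[U-u(V(s))\big]=2\,\omega_u(\Delta).
\end{equation}
Conditioning on the probing times, we obtain $\bbE|R_n(u)|\le2n\,\omega_u(\Delta)$. For our two functions,
\begin{equation}\label{e:omega}
\omega_f(\Delta)\le\alpha\Delta,\qquad \omega_g(\Delta)=\pi((0,\Delta]).
\end{equation}
Choose $b\in(\beta,1)$ with $\gamma(1-b)>1/2$. By Markov's inequality, \eqref{e:PK}, \eqref{e:phi}, and the bounds $L\le1$ and $1-e^{-y}\le y^b$,
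\[
e^{-1}\pi((0,\Delta])\le L(1/\Delta)-\varphi'(0)=L(1/\Delta)\big(1-\Delta\varphi(1/\Delta)\big)\le\Delta^{1-b}\int_{(0,\infty)}x^b\,\nu(\dd x).
\]
The integral is finite because $\beta<b<1$ and $\int x\,\nu(\dd x)<\infty$. Therefore $n^{-1/2}\,\bbE|R_n(u)|=O(n^{1/2-\gamma(1-b)})\to0$ for $u\in\{f,g\}$, which proves \eqref{e:claim}.
\end{proof}

\section{Arbitrary input and grid width}\label{s:general}

The proof above adds up the absolute values of the $n$ terms of $R_n(u)$. If we allow these terms to cancel, the condition on $\gamma$ and $\beta$ disappears. In this section $J(\cdot)$ is any input process as in Section~\ref{s:model}.

\begin{theorem}\label{t:general}
Let $V(\cdot)$ be stationary. Then \eqref{e:clt} holds, with the variance \eqref{e:var}, for every sequence of grid widths $\Delta=\Delta_n\to0$.
\end{theorem}

\begin{remark}
\citet{nmr} conjectured asymptotic normality for indices above $1/4$, and considered it likely that the variance would then depend on the sampling scheme. Theorem~\ref{t:general} confirms the asymptotic normality and shows that the variance does not change. It applies in particular to the sum of a Gamma and an inverse Gaussian process, the type of input used in their simulations.
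\end{remark}

\begin{proof}[Proof of Theorem \ref{t:general}]
We show that for every non-increasing $u:[0,\infty)\to[0,1]$, all $n$ and all $\Delta>0$,
\begin{equation}\label{e:L2}
\bbE R_n(u)^2\le n\big(2\,\omega_u(\Delta)+8\xi\Delta\big).
\end{equation}
Both quantities in \eqref{e:omega} tend to zero with $\Delta$. So \eqref{e:L2} implies \eqref{e:claim}, and with it the theorem.

\medskip
\noindent\textit{$\circ$~Monotonicity of the covariance.}
Let $c(t)=\bbE[u(V(0))u(V(t))]\in[0,1]$. Fix $t\ge0$ and put $w(x)=\bbE_xu(V(t))$. By \eqref{e:V}, $V(t)$ is non-decreasing in $V(0)$, so $w$ is non-increasing. Of any two level sets $\{u>y\}$ and $\{w>z\}$, one therefore contains the other. For $s\ge0$, the Markov property at time $s$ gives
\begin{align*}
c(s+t)&=\bbE\big[u(V(0))\,w(V(s))\big]=\int_0^1\!\!\int_0^1\bbP\big(u(V(0))>y,\ w(V(s))>z\big)\,\dd y\,\dd z\\
&\le\int_0^1\!\!\int_0^1\min\{\pi(u>y),\pi(w>z)\}\,\dd y\,\dd z=\int uw\,\dd\pi=c(t).
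\end{align*}
Thus $c$ is non-increasing. Its oscillation on $I_t=[(t-\Delta)^+,t+\Delta]$ is $k(t)=c((t-\Delta)^+)-c(t+\Delta)\ge0$, and for every $M>\Delta$,
\begin{equation}\label{e:k}
\int_0^Mk(t)\,\dd t=\Delta c(0)+\int_0^\Delta c(t)\,\dd t-\int_{M-\Delta}^{M+\Delta}c(t)\,\dd t\le2\Delta.
\end{equation}

\medskip
\noindent\textit{$\circ$~Second moment of the rounding error.}
Write $D_i=u(V_i^\Delta)-u(V_i)$. By \eqref{e:key}, $\bbE D_i^2\le\bbE|D_i|\le2\,\omega_u(\Delta)$. For $i<j$, conditionally on the sequence $S$ of probing times,
\[
\bbE[D_iD_j\,|\,S]=c(|S_j^\Delta-S_i^\Delta|)-c(|S_j^\Delta-S_i|)+c(S_j-S_i)-c(|S_j-S_i^\Delta|)\le2k(S_j-S_i),
\]
because all four arguments of $c$ lie in $I_{S_j-S_i}$. For fixed $i$, the points $S_j-S_i$ with $j>i$ form a Poisson process of rate $\xi$. By \eqref{e:k},
\[
\sum_{j=i+1}^n\bbE[D_iD_j]\le2\sum_{j=i+1}^\infty\bbE\,k(S_j-S_i)=2\xi\int_0^\infty k(t)\,\dd t\le4\xi\Delta.
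\]
Expanding the square of $R_n(u)=\sum_{i=1}^nD_i$ now gives \eqref{e:L2}.
\end{proof}

As \eqref{e:L2} is valid for a fixed grid too, it also yields the consistency result of \citet[Theorem 4.1]{nmr}.

\begin{theorem}\label{t:cons}
For every fixed $\Delta>0$ and every law of $V(0)$, we have $\hat\varphi_n^\Delta(\alpha)\to\varphi(\alpha)$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{e:est} and \eqref{e:PK}, it suffices to show that $n^{-1}\sum_{i=1}^nu(V_i^\Delta)\to\int u\,\dd\pi$ a.s.\ for $u\in\{f,g\}$. First let $V(\cdot)$ be stationary. By \eqref{e:L2}, $\sum_m\bbE[(R_{m^2}(u)/m^2)^2]<\infty$, so $R_{m^2}(u)/m^2\to0$ a.s. Since $|R_{n+1}(u)-R_n(u)|\le1$, it follows that $R_n(u)/n\to0$ a.s., and the ergodic theorem for $(V_i)$ gives the required limit.

For a general initial law, run a stationary workload process with the same input. By \eqref{e:V}, the two processes agree once $-\inf_{s\le t}X(s)$ exceeds both initial values. This happens in finite time a.s., because $X(t)\to-\infty$. Their averages thus have the same limit.
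\end{proof}

\end{document}
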